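# Private Near Neighbor Counting Without Multiplicative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic task in private data analysis is to release a summary of $n$ points that counts the points within distance $r$ of any query. Points at distance between $r$ and $cr$ may be counted or not. Known summaries have a multiplicative error, an additive error polynomial in $n$, or an additive error exponential in the dimension. We determine the threshold on $c$ above which all three can be avoided. For $\ell_p$ with $1\le p\le 2$ it is exactly $3^{1/p}$, so in Euclidean space it is $\sqrt3$. Above the threshold, we give a polynomial-time algorithm with pure differential privacy and polylogarithmic, dimension-free additive error. Below it, polylogarithmic error is impossible even with approximate privacy. For general finite metric spaces, the threshold is $3$ and is attained. The algorithms build on the weight-spending argument of Aziz, Lee, Morota Chu and Vollen for proportionally representative clustering.

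## 1 Introduction

Many learning methods need to know how many training points lie near a given location. Examples include density estimation, outlier detection and local voting classifiers. When the points describe people, one would like to publish a differentially private summary from which these counts can be read.

An instance consists of a metric space $X$, a radius $r$, and a multiset $D$ of at most $n$ points of $X$, called *agents*. We write $D(S)$ for the number of agents in $S$, and $B(q,r)$ for the closed ball around $q$. For a *factor* $c\ge1$, the answer $a(q)$ to a query $q$ should satisfy

$$D(B(q,r))-\Delta\;\le\; a(q)\;\le\; D(B(q,cr))+\Delta. \tag{1}$$

In the *discrete* setting, $X$ is a public metric space with $m$ points. In the *unconstrained* setting, $X=\mathbb R^d$ with an $\ell_p$ norm.

Huang and Yi (2021) achieve (1) with an error $\Delta$ that is polylogarithmic for fixed $d$ but grows exponentially with $d$. Andoni et al. (2023) remove the dependence on $d$, at the price of an additive error polynomial in $n$ and an additional multiplicative error. This leaves the following question open. *For which factors $c$ can near neighbors be counted privately in high dimension with polylogarithmic additive error and no other error?*

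**Contributions.** We identify the threshold for general metrics and for every $\ell_p$ with $1\le p\le2$.

Our starting point is the Spatial Expanding Approval Rule (SEAR) of Aziz et al. (2023). In SEAR, agents spend their weight on selected balls. A group whose weight is spent is compensated by a nearby selection, even if that selection mainly serves other agents. We use the same compensation for counting: a query may count other agents in place of its own neighbors. This gives factor $3$ in every finite metric space (Theorem 1).

Our main algorithm applies the rule recursively and reaches every factor above $3^{1/p}$ (Theorem 2). A geometric argument shows that the recursion has constant depth. We then prove a matching impossibility result (Theorem 3). Table 1 compares these results with earlier work.

| | Space | Factor $c$ | Multiplicative error | Additive error |
|---|---|---|---|---|
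| **Theorem 1** | any $m$ points | $3$ | none | $O(\log^2(mn))$ |
| **Theorem 2** | $\ell_p^d$ | $>3^{1/p}$ | none | $\operatorname{polylog} n$ |
| **Theorem 3** (lower bound) | $\ell_p^d$ | $<3^{1/p}$ | none | $\exp((\log n)^{\Omega(1)})$ |
| Huang and Yi (2021) | $\ell_2^d$ | $>1$ | none | exponential in $d$ |
| Andoni et al. (2023) | $\ell_2^d$ | $>1$ | $1+o(1)$ | $n^{\rho(c)+o(1)}$, $\rho(c)>0$ |
| Hardt and Rothblum (2010) | any $m$ points | $1$ | none | $\sqrt n\,\operatorname{polylog} m$ |
| Ghazi et al. (2025) | any $m$ points | $1$ | $1\pm\zeta$ | $\operatorname{polylog}(mn)/\zeta$ |

*Table 1. Dependence on the privacy parameters and the failure probability is suppressed. Our algorithms satisfy pure privacy, and our lower bound holds for approximate privacy.*

## 2 Related Work

### 2.1 Private range counting

Allowing a fuzzy boundary goes back to Arya and Mount (2000). For exact ranges such as halfspaces, discrepancy forces polynomial error (Muthukrishnan and Nikolov, 2012). Andoni et al. (2023) prove a polynomial lower bound in $\ell_\infty$ for factors below $3$. Theorem 1 shows that this range of factors cannot be extended for metrics of polynomial size. Aumüller et al. (2025) obtain the guarantees of Andoni et al. with a simpler data structure.

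Ghazi et al. (2025) answer arbitrary counting queries on a finite domain with relative error $\zeta$ and polylogarithmic additive error. For a count of order $n$, their total error bound is at least of order $\sqrt n$ for every $\zeta$.

Removing a record once it has contributed is a known way to limit privacy loss (Gupta et al., 2010; Kaplan et al., 2021; Cohen and Lyu, 2023). Ghazi et al. (2024) make this technique purely private by subsampling. Since subsampling perturbs large counts, we prove a variant that perturbs the input only with small probability. Input perturbation is also used to obtain pure privacy by Zou (2026).

### 2.2 Comparison with proportional clustering

SEAR fixes a quota and expands the radius, whereas our basic rule fixes the radius and lowers the quota. To prove 3-approximate proportional fairness, Aziz et al. (2023) examine the first selection that takes weight from a group. Our proof of Theorem 1 follows that argument. Related greedy arguments appear in Vitali's covering lemma, in $k$-center with outliers (Charikar et al., 2001) and in Greedy Capture (Chen et al., 2019).

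## 3 Towards Purely Additive Error

Two datasets are *neighbors* if one is obtained from the other by adding an agent.

**Definition 1 (Differential privacy; Dwork et al., 2006).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^{\varepsilon}\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

**Definition 2 (Accuracy).** An answer is *$(c,\Delta)$-accurate* if it satisfies (1).

The entire summary must be private, so it can be queried any number of times. The bound $n\ge2$ is public, and $\beta\le1/2$ denotes a failure probability. We assume $1/n\le\varepsilon\le1$. For smaller $\varepsilon$, the answer $0$ already meets our bounds. Running times count real arithmetic and sampling operations.

The following examples show the two obstacles.

**Example 1 (Noise accumulates).** Suppose we partition the agents into groups of size about $s$ and release a noisy size for each group. A query that adds up $n/s$ groups incurs noise of order $\sqrt{n/s}$. Small groups are needed for small counts, but large counts must be assembled from few measurements. We therefore select heavy balls first.

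**Example 2 (Compensation can be too far away).** Let $r=1$ in Euclidean $\mathbb R^k$. For each basis vector $e_i$, place one agent at $e_i$ and $2k$ agents at $3e_i$. The heaviest balls are the balls $B(2e_i,1)$. Selecting them spends all $k$ neighbors of the query $0$. Almost all agents in each selected ball are at distance $3$ from this query. For $c<3$, they cannot stand in for its neighbors.

## 4 Counting in the Discrete Setting

**Theorem 1.** *For every metric space with $m$ points and every radius $r$, there is a polynomial-time $\varepsilon$-DP algorithm such that, with probability at least $1-\beta$, all answers are $(3,\Delta)$-accurate with $\Delta=O(\varepsilon^{-1}\log^2(mn/\beta))$.*

The algorithm maintains a set $Y$ of *unspent* locations. It accesses the data only through the following test, which we construct in Appendix A.

**Lemma 1.** *Let $|X|=m$ and $Y\subseteq X$. There is an efficient mechanism that accepts or rejects up to $T$ adaptively chosen tests $(S,\theta)$, with $S\subseteq X$ and $\theta\in\mathbb R$, and replaces $Y$ by $Y\setminus S$ after each acceptance. Its sequence of answers is $\varepsilon$-DP and depends only on the agents in the initial set $Y$. Let*

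$$\tau=\left\lceil \frac{100}{\varepsilon}\,\ln\frac{2m}{\beta\varepsilon}\,\ln\frac{2T}{\beta}\right\rceil .$$

*With probability at least $1-\beta$, every accepted test has $D(S\cap Y)\ge\theta-\tau$ and every rejected test has $D(S\cap Y)\le\theta+\tau$, where $Y$ is taken just before the test.*

We state the spending rule with priorities, which are needed in Section 5.

> **Algorithm 1: Private spending rule**
>
> **Input:** a set $Y\subseteq X$, an integer $\Lambda$, and an indexed family $\mathcal F$ of sets $S$ with priorities $\lambda_S\in[1,\Lambda]$.
>
> 1. Start the mechanism of Lemma 1 with $T\ge\Lambda n|\mathcal F|$.
> 2. For each quota $\theta=\Lambda n,\Lambda n-1,\dots,3\Lambda\tau+1$, and for each $S\in\mathcal F$, run the test $(S,\theta/\lambda_S)$.
> 3. Whenever a test accepts and $S\cap Y\neq\emptyset$, record $S\cap Y$ as the next *cell*. These locations are now spent.

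Let $C_1,\dots,C_t$ be the cells. They are disjoint, so $t\le m$. Let $\theta_i$ and $\lambda_i$ be the quota and priority with which $C_i$ was selected. Let $Y_i$ be the unspent set just before that selection, and let $Y_{t+1}$ be the final unspent set.

**Lemma 2.** *With probability at least $1-\beta$, the following hold for all $i\le t$ and $S\in\mathcal F$.*

*(i) $\lambda_iD(C_i)\ge\theta_i-\Lambda\tau>0$ and $\lambda_SD(S\cap Y_i)\le\theta_i+1+\Lambda\tau$.*

*(ii) $\lambda_SD(S\cap Y_i)\le2\lambda_iD(C_i)$.*

*(iii) $D(S\cap Y_{t+1})\le5\Lambda\tau$.*

*Proof.* Assume the event of Lemma 1. The first inequality in (i) holds because the test for $C_i$ accepted. The second is trivial if $\theta_i=\Lambda n$. Otherwise, $S$ was tested at quota $\theta_i+1$. If that test accepted, then $S\cap Y_i=\emptyset$. If it rejected, the inequality follows because $Y$ only shrinks.

Part (ii) follows from (i) and $\theta_i\ge3\Lambda\tau+1$. For (iii), consider the last test of $S$ in the same way. If no test was run, then $n\le3\tau$ and (iii) is trivial. ∎

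*Proof of Theorem 1.* Run Algorithm 1 on $Y=X$ with all balls of radius $r$ and $\Lambda=1$. For a query $q$, find the first cell $C_i$ that meets $B(q,r)$ and answer $\theta_i$. If there is no such cell, answer $0$. Privacy follows from Lemma 1.

Suppose $C_i$ exists. Then $B(q,r)\subseteq Y_i$, so Lemma 2(i) gives $D(B(q,r))\le\theta_i+1+\tau$. The cell $C_i$ has diameter at most $2r$ and meets $B(q,r)$. It therefore lies in $B(q,3r)$, and

$$\theta_i\le D(C_i)+\tau\le D(B(q,3r))+\tau.$$

If no cell meets $B(q,r)$, then $D(B(q,r))\le5\tau$ by Lemma 2(iii). Hence $\Delta=5\tau$ suffices. ∎

## 5 Counting in the Unconstrained Setting

The following is our main algorithmic result. As in Andoni et al. (2023), the probability guarantee is for each fixed query.

**Theorem 2.** *Let $1\le p\le2$ and $c>3^{1/p}$. Choose $\eta$ such that $1/\eta\ge3$ is an integer and $3+4\eta<c^p$. For every $d$ and $r>0$, there is an $\varepsilon$-DP algorithm on $\ell_p^d$ that answers each fixed query $(c,\Delta)$-accurately with probability at least $1-\beta$, where*

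$$\Delta=O\big(\varepsilon^{-1}\log^{8+12/\eta}(n/\beta)\big).$$

*Preprocessing takes time $d\,(n/\beta)^{O(1)}$, and a query takes time $O(d\log(n/\beta))$. The hidden constants depend only on $c$, $p$ and $\eta$.*

We first solve a finite Euclidean problem with radius $1$ and factor $\bar c=\sqrt{3+4\eta}$. The reduction to this problem comes at the end of the section. Set

$$J=32/\eta^2,\qquad \sigma=1/J,\qquad \Lambda=4^J,\qquad h=2+4/\eta,\qquad K=\lceil4\Lambda\ln n\rceil .$$

Agents and queries lie in a public set $X$ of $m\ge2$ Euclidean points. We are also given a finite set $M\supseteq X$ of *candidate centers*. We assume that every point within distance $1$ of $X$ is within distance $\sigma/3$ of $M$.

The algorithm changes the basic rule in two ways. First, smaller balls receive higher priority, so that no cell has most of its agents in a noticeably smaller ball. A similar removal of dense regions is used in data-dependent hashing (Andoni and Razenshteyn, 2015). For a set $Q\subseteq X$ of queries, let $\mathcal F(Q)$ consist of the sets

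$$X\cap B(o,1)\cap B(\mu,R),\qquad o\in Q,\quad\mu\in M,\quad R^2=j\sigma,\quad j\in\{1,\dots,J\},$$

with priority $4^{J-j}$. A cell $C$ selected through such a set has *owner* $o$, *center* $\mu$ and *radius* $R$.

**Definition 3.** Let $\Phi(q,C)=\|q-\mu\|^2+R^2$. For the query $q$, the cell $C$ is

- *inner*, with weight $w(q,C)=1$, if $\Phi(q,C)\le1+\eta$;
- *middle*, with weight $w(q,C)=1/2$, if $1+\eta<\Phi(q,C)\le3+3\eta$;
- *remote* if $\Phi(q,C)>3+3\eta$.

Inner and middle cells will compensate the query. Remote cells need not, as Example 2 shows. The second change is to run the rule again on these cells, using only the queries for which they are remote. We group the cells into dyadic intervals, as in the binary tree mechanism (Dwork et al., 2010).

Let $b=\lfloor\log_2m\rfloor+1$. Every index in $\{1,\dots,t\}$ lies in at most $b$ dyadic subintervals. Every subinterval is a disjoint union of at most $2b$ dyadic ones. Put $\varepsilon_0=\varepsilon/(2b^h)$ and $\beta_0=\beta/(2mb^h)$.

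> **Algorithm 2: Recursive spending rule**
>
> The root is the node $(Y,Q)=(X,X)$, at depth $1$.
>
> **Building a node $(Y,Q)$:**
> 1. Run Algorithm 1 on $Y$ and $\mathcal F(Q)$, with parameters $\varepsilon_0,\beta_0$ and $T=\Lambda nm|M|J$. Let $C_1,\dots,C_t$ be the cells.
> 2. Release $\widehat D(C_i)=D(C_i)+\mathrm{Lap}(1/\varepsilon_0)$ for each $i$.
> 3. If the depth is less than $h$, build a child $(Y_I,Q_I)$ for each dyadic interval $I\subseteq\{1,\dots,t\}$. Here $Y_I=\bigcup_{i\in I}C_i$, and $Q_I$ consists of the $q\in Q$ for which every $C_i$ with $i\in I$ is remote.
>
> **Answering $q\in Q$ at a node:**
> 1. At depth $h$, return $0$.
> 2. Let $t_q$ be the index of the $K$-th non-remote cell. If there are fewer than $K$ such cells, let $t_q=t$.
> 3. The remote indices up to $t_q$ form at most $K$ intervals. Partition them into at most $2bK$ dyadic intervals.
> 4. Return the sum of the answers of the corresponding children, plus $\sum w(q,C_i)\widehat D(C_i)$ over the non-remote indices $i\le t_q$.

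Let $\tau$ be the value from Lemma 1 for these parameters. Call a run *good* if the conclusions of Lemma 2 hold at every node and every Laplace variable has absolute value at most $\tau$. The next three lemmas concern a good run.

**Lemma 3.** *Every cell is inner for its owner. If a cell $C$ is not remote for $q$, then*

$$D(C\cap B(q,1))\;\le\; w(q,C)\,D(C)\;\le\; D(C\cap B(q,\bar c)). \tag{2}$$

*Proof.* Let $C=C_i$ have owner $o$, center $\mu$ and radius $R$. We first show that, for every point $z$,

$$D\big(\{y\in C:\|y-z\|^2\le R^2-2\sigma\}\big)\le D(C)/2. \tag{3}$$

Assume that the set in (3) is nonempty. Then $R^2\ge2\sigma$, and $z$ is within distance $1$ of $X$. Choose $\mu'\in M$ with $\|z-\mu'\|\le\sigma/3$. Every $y$ in the set satisfies

$$\|y-\mu'\|^2\le R^2-2\sigma+2\sigma/3+\sigma^2/9\le R^2-\sigma.$$

So the set lies in $Y_i\cap B(o,1)\cap B(\mu',\sqrt{R^2-\sigma})$. The corresponding member of $\mathcal F(Q)$ has priority $4\lambda_i$, and Lemma 2(ii) gives (3).

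Now let $\|q-\mu\|\le2$ and write $\Phi=\Phi(q,C)$. For $\nu\le1$, put $z_\nu=\mu+\nu(q-\mu)$. Every $y\in C$ satisfies

$$
\begin{aligned}
\|y-z_\nu\|^2&=(1-\nu)\|y-\mu\|^2+\nu\|y-q\|^2-\nu(1-\nu)\|q-\mu\|^2\\
&\le R^2+\nu\big(\|y-q\|^2-\Phi\big)+4\nu^2 .
\end{aligned}
$$

Take $\nu=\eta/8$ and $\nu=-\eta/8$ in turn, and note that $\eta^2/16=2\sigma$. By (3), each of the sets

$$C^-=\{y\in C:\|y-q\|^2\le\Phi-\eta\},\qquad C^+=\{y\in C:\|y-q\|^2\ge\Phi+\eta\}$$

contains at most half of the agents of $C$.

The owner satisfies $\|o-\mu\|\le2$ because $C$ is nonempty. If $\Phi(o,C)>1+\eta$, then $C^-=C$ for $q=o$. This contradicts $D(C)>0$.

If $C$ is middle for $q$, then $\|q-\mu\|^2\le3+3\eta\le4$. Moreover, $C\cap B(q,1)\subseteq C^-$ and $C\setminus B(q,\bar c)\subseteq C^+$, which gives (2).

If $C$ is inner for $q$, then every $y\in C$ has $\|y-q\|^2\le(\|q-\mu\|+R)^2\le2\Phi<3$. Thus $C\subseteq B(q,\bar c)$, and (2) holds again. ∎

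The next lemma is where the value $\sqrt3$ is needed.

**Lemma 4.** *A node at depth $h$ has no cells.*

*Proof.* Suppose such a node has a cell, and translate the space so that this cell contains the origin. For each $i\le h$, the ancestor at depth $i$ has a cell containing the origin. Let it have owner $o_i$, center $\mu_i$ and radius $R_i$, and put $v_i=o_i-\mu_i$. Then

$$\|o_i\|\le1,\qquad\|\mu_i\|\le R_i,\qquad\|v_i\|^2+R_i^2\le1+\eta,$$

where the last inequality is from Lemma 3.

Query sets shrink along the path. Hence the cell at depth $i$ is remote for $o_j$ whenever $i<j$. For such pairs,

$$
\begin{aligned}
2\langle o_j,\mu_i\rangle&=\|o_j\|^2+\|\mu_i\|^2-\|o_j-\mu_i\|^2\\
&<2R_i^2-2-3\eta\;\le\;-2\|v_i\|^2-\eta .
\end{aligned}
$$

Let $s_k$ be the sum of the last $k$ owners. For $1\le k<h$ and $i=h-k$, we have $s_{k+1}=s_k+o_i$, and so

$$
\begin{aligned}
\|s_{k+1}\|^2&\le\|s_k\|^2+1+2\langle s_k,\mu_i\rangle+2\langle s_k,v_i\rangle\\
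&\le\|s_k\|^2+1-k\eta-2k\|v_i\|^2+2\|s_k\|\|v_i\|\\
&\le\|s_k\|^2+1-k\eta+\frac{\|s_k\|^2}{2k}.
\end{aligned}
$$

Since $\|s_1\|\le1$, induction gives $\|s_k\|^2\le2k-\eta k(k-1)/2$. At $k=h=2+4/\eta$ the right-hand side is negative, a contradiction. ∎

**Lemma 5.** *At the root, every answer is $(\bar c,O((bK)^h\tau))$-accurate.*

*Proof.* We show that a node $(Y,Q)$ at depth $\ell$ answers every $q\in Q$ with error at most $\Delta_\ell$ relative to the agents in $Y$, where

$$\Delta_h=5\Lambda\tau,\qquad \Delta_\ell=2bK\Delta_{\ell+1}+(K+5\Lambda)\tau .$$

Write $S=X\cap B(q,1)$. This set belongs to $\mathcal F(Q)$ with priority $1$. The case $\ell=h$ therefore follows from Lemma 4 and Lemma 2(iii).

Let $\ell<h$. Let $i_1<\dots<i_k$ be the non-remote indices up to $t_q$, and put $g_j=w(q,C_{i_j})D(C_{i_j})$. The noise in these cells contributes at most $K\tau$ to the error. By induction, the children contribute at most $2bK\Delta_{\ell+1}$. The cells and child regions used are disjoint, so the upper bound in (1) follows from (2).

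For the lower bound, the children account for the agents of $S$ in remote cells up to $t_q$. The number of other agents in $S\cap Y$ is

$$u_0=\sum_{j=1}^kD(S\cap C_{i_j})+D(S\cap Y_{t_q+1}).$$

Let $u_j=u_0-g_1-\dots-g_j$. It suffices to prove $u_k\le5\Lambda\tau$.

If $k<K$, then $t_q=t$, and this follows from (2) and Lemma 2(iii). Suppose $k=K$. By (2), each of $g_1,\dots,g_{j-1}$ is at least the corresponding term of $u_0$. The remaining terms count disjoint subsets of $S\cap Y_{i_j}$. Together with Lemma 2(ii), this gives

$$u_{j-1}\le D(S\cap Y_{i_j})\le2\Lambda D(C_{i_j})\le4\Lambda g_j .$$

Hence $u_j\le(1-\frac1{4\Lambda})u_{j-1}$, and $u_K\le ne^{-K/(4\Lambda)}\le1$. ∎

We can now prove the theorem.

*Proof of Theorem 2.*

*Privacy of Algorithm 2.* In every run, a location $x$ lies in the set $Y$ of at most $1+b+\dots+b^{h-1}\le b^h$ nodes. The density of a fixed output is a product of conditional densities, one for each node. Adding an agent at $x$ changes only the factors of nodes with $x\in Y$. Each changes by a factor between $e^{-2\varepsilon_0}$ and $e^{2\varepsilon_0}$, by Lemma 1 and the Laplace mechanism on disjoint cells. The algorithm is therefore $\varepsilon$-DP.

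*Accuracy of Algorithm 2.* Every node has $Y\ne\emptyset$, so there are at most $mb^h$ nodes. Conditional on the past, the conclusions of Lemma 2 fail at a node with probability at most $\beta_0$. Some Laplace variable at that node exceeds $\tau$ in absolute value with probability at most $me^{-\varepsilon_0\tau}\le\beta_0$. Hence the run is good with probability at least $1-\beta$.

Let $L=\log(n|M|/\beta)$. Then $b,K=O(L)$ and $\tau=O(L^{h+2}/\varepsilon)$. By Lemma 5, the error is $O(L^{3h+2}/\varepsilon)$, and $3h+2=8+12/\eta$.

*Reduction.* Scale so that $r=1$. We use random Fourier features (Rahimi and Recht, 2007) with stable projections (Indyk, 2006). The function $f(z)=(1-e^{-uz})/u$ is increasing, is at most $z$, and tends to $z$ as $u\to0$. Choose constants $u>0$ and $\gamma\in(0,1)$ with $\gamma f(c^p)>3+4\eta$.

Draw independent vectors $\omega_1,\dots,\omega_k$ with independent symmetric $p$-stable coordinates, scaled so that $\mathbb E\cos\langle\omega_j,v\rangle=e^{-u\|v\|_p^p}$. Define

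$$\Psi(x)=\sqrt{\frac{\gamma}{2uk}}\;\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j\le k}\in\mathbb R^{2k}.$$

Every image has norm $A=\sqrt{\gamma/(2u)}$. The quantity $\|\Psi(x)-\Psi(q)\|^2$ is an average of $k$ independent variables in $[0,2\gamma/u]$, each with mean $\gamma f(\|x-q\|_p^p)$. This mean is at most $\gamma<1$ if $\|x-q\|_p\le1$. It is at least $\gamma f(c^p)>\bar c^2$ if $\|x-q\|_p>c$.

Round the images to the grid of spacing $\zeta/\sqrt{2k}$, for a sufficiently small constant $\zeta\le\sigma/3$. This moves each image by at most $\zeta/2$. Fix $q$ and take $k=\Theta(\log(n/\beta))$ large enough. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$:

- every agent in $B(q,1)$ lands within distance $1$ of the rounded image of $q$;
- every agent outside $B(q,c)$ lands at distance greater than $\bar c$ from it.

On this event, a $(\bar c,\Delta)$-accurate answer for the images is $(c,\Delta)$-accurate for $q$.

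Let $X$ and $M$ be the grid points of norm at most $A+1$ and $A+3$, respectively. They satisfy the assumptions of Algorithm 2. The unit ball of $\mathbb R^{2k}$ has volume $\pi^k/k!\le(\pi e/k)^k$, so comparing volumes gives $|M|\le2^{O(k)}=(n/\beta)^{O(1)}$. Thus $L=O(\log(n/\beta))$. The map is independent of the data, so privacy is preserved. Replacing $\beta$ by $\beta/2$ gives the stated probability.

*Running time.* There are $(n/\beta)^{O(1)}$ nodes and tests. We tabulate the answers for all points of $X$. A query then requires one evaluation of $\Psi$ and one lookup. ∎

## 6 Privacy and Accuracy Below the Threshold

We now show that the threshold in Theorem 2 cannot be lowered. The hard instance uses at most $n$ locations. The case $p=1$ therefore also shows that the factor in Theorem 1 is optimal.

**Theorem 3.** *Let $1\le p<\infty$ and $1\le c<3^{1/p}$. There is an integer $t$ such that the following holds for all large $n$ and some $d=O(\log n)$. If a $(1,\frac14)$-DP algorithm on $\ell_p^d$ answers each fixed query $(c,\Delta)$-accurately with probability at least $2/3$, then $\Delta\ge2^{\Omega((\log n)^{1/t})}$.*

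We use a quotient of the hypercube by a Reed–Muller code, in the parameter range of the short code of Barak et al. (2012). The argument is close in spirit to the separation of Göös et al. (2025) in communication complexity. We need the following form of the testing theorem of Bhattacharyya et al. (2010).

**Fact.** *There is an absolute constant $\kappa\in(0,1]$ with the following property. Let $j<\ell$, and let $f:\mathbb F_2^\ell\to\mathbb F_2$ have relative distance $\delta_f$ from the polynomials of degree at most $j$. For a uniformly random affine subspace $A$ of dimension $j+1$,*

$$\Pr\Big[\sum_{v\in A}f(v)=1\Big]\ge\kappa\min\{2^j\delta_f,1\}.$$

Fix $t\ge3$, and let $\ell=\lfloor(\log_2n)^{1/t}\rfloor-1$ and $g=2^\ell$. Let $G$ be the group of functions $\mathbb F_2^\ell\to\mathbb F_2$ modulo polynomials of degree at most $\ell-t-1$. By Reed–Muller duality, the characters of $G$ are

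$$\chi_P(f)=(-1)^{\sum_vP(v)f(v)},\qquad\deg P\le t.$$

In particular, $|G|\le2^{(\ell+1)^t}\le n$. Parity of weight is well defined on $G$. Let $G_0$ and $G_1$ be the even and odd classes, which have equal size.

Call $q\in G_0$ and $x\in G_1$ *adjacent* if $x+q$ is the class of the indicator of a single point. Characters distinguish these $g$ classes, so every element is adjacent to exactly $g$ others.

**Lemma 6.** *If $t$ is large enough in terms of $c$ and $p$, there are a map $G\to\{0,1\}^d$ with $d=O(\log n)$ and a radius $r$ with the following property. Adjacent pairs in $G_0\times G_1$ are at $\ell_p$-distance at most $r$, and all other such pairs are at distance greater than $cr$.*

*Proof.* Let $\alpha=2^{-t}$ with $\alpha<\kappa/6$. For each affine subspace $A$ of codimension $t$, take the coordinate $f\mapsto\sum_{v\in A}f(v)$. It is well defined on $G$ because the indicator of $A$ has degree $t$. Adjacent pairs differ in an $\alpha$ fraction of the coordinates.

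For a non-adjacent pair, let $f$ be a representative of $x+q$ of minimum weight $s$. Since $s$ is odd, $s\ge3$. If $s\ge6/\kappa$, the Fact shows that the pair differs in a fraction at least $\kappa\min\{s\alpha/2,1\}\ge3\alpha$.

Suppose $s<6/\kappa$. Two distinct points both lie in a random $A$ with probability at most $\alpha^2$. Hence $A$ contains exactly one point of the support of $f$ with probability at least

$$s\alpha-s(s-1)\alpha^2\ge3\alpha(1-6\alpha/\kappa).$$

Choose $t$ so that $3(1-6\alpha/\kappa)>c^p$. By Hoeffding's inequality, some sample of $O(\log n)$ coordinates preserves all these fractions up to an arbitrarily small constant. On binary vectors, the $p$-th power of the $\ell_p$-distance is the Hamming distance, and the claim follows. ∎

**Lemma 7.** *There is a matrix $U\in\mathbb R^{G_1\times G_0}$ of operator norm at most $1$ such that $U_{xq}\ge1/\sqrt{3g}$ for all adjacent $x,q$.*

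*Proof.* Let $P$ be a uniformly random polynomial of degree at most $t$, and let $Z_P=\sum_v(-1)^{P(v)}$. Define

$$U_{xq}=\mathbb E\big[\operatorname{sgn}(Z_P)\,\chi_P(x+q)\big].$$

On $G\times G$, this formula gives a symmetric matrix with eigenvalues $\operatorname{sgn}(Z_P)$. Its submatrix $U$ thus has norm at most $1$.

For an adjacent pair, the entry is $\mathbb E[\operatorname{sgn}(Z_P)(-1)^{P(v)}]$ for some $v$. Translating the argument of $P$ shows that this value does not depend on $v$. It therefore equals $\mathbb E|Z_P|/g$.

Since $t\ge3$, the values of $P$ at any four distinct points are independent and uniform. So $\mathbb EZ_P^2=g$ and $\mathbb EZ_P^4\le3g^2$. Hölder's inequality gives $\mathbb E|Z_P|\ge(\mathbb EZ_P^2)^{3/2}/(\mathbb EZ_P^4)^{1/2}\ge\sqrt{g/3}$. ∎

*Proof of Theorem 3.* Use the embedding of Lemma 6, rescaled to the required radius. For $z\in\{0,1\}^{G_1}$, place an agent at each $x$ with $z_x=1$. For $q\in G_0$, let $s_q(z)$ be the number of agents adjacent to $q$. Let $\mathcal A(z)=(a_q)_{q\in G_0}$ be the vector of answers. Both counts in (1) equal $s_q(z)$, so $|a_q-s_q(z)|\le\Delta$ with probability at least $2/3$.

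Let $\psi$ truncate a real number to $[-\Delta-1,\Delta+1]$, and define

$$F_x(z,a)=\sum_{q\in G_0}U_{xq}\,\psi\big(s_q(z)-a_q\big).$$

By Lemma 7, the average of $F_x(z,a)^2$ over $x\in G_1$ is at most $(\Delta+1)^2$, for all $z$ and $a$. Choose $x$ and $z$ independently and uniformly. Put $\theta=\sqrt{g/108}$ and $\xi=(\Delta+1)^2/\theta^2$. Markov's inequality gives

$$\Pr\big[|F_x(z,\mathcal A(z))|\ge\theta\big]\le\xi. \tag{4}$$

Let $z'$ be $z$ with coordinate $x$ flipped, and keep $a=\mathcal A(z)$ fixed. Replacing $z$ by $z'$ changes only the terms of $F_x$ with $q$ adjacent to $x$, and none of them move in opposite directions. Each term with an accurate answer moves by at least $1/\sqrt{3g}$.

By Markov's inequality, with probability at least $1/2$, at least $g/3$ of these $g$ answers are accurate. In that case $F_x$ changes by at least $\sqrt{g/27}=2\theta$. Together with (4), this gives

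$$\Pr\big[|F_x(z',\mathcal A(z))|\ge\theta\big]\ge\tfrac12-\xi .$$

The pair $(x,z')$ has the same distribution as $(x,z)$. So (4) also gives $\Pr[|F_x(z',\mathcal A(z'))|\ge\theta]\le\xi$.

The datasets $z$ and $z'$ are neighbors. Applying privacy for each fixed $(x,z)$ and averaging, we obtain $\frac12-\xi\le e\xi+\frac14$. Hence $\xi>1/15$ and $\Delta+1\ge2^{\ell/2}/41$. ∎

## 7 Discussion

Private near neighbor counting with purely additive, polylogarithmic error has a sharp threshold. It is $3$ for general finite metrics and $3^{1/p}$ for $\ell_p$ with $1\le p\le2$. Below the threshold, a polylogarithmic additive term is possible only with a further relaxation, such as multiplicative error.

Several questions remain. We do not settle the single value $c=3^{1/p}$ in the unconstrained setting, or the threshold for $2<p<\infty$. Our summaries serve one radius, and several radii require composition. The exponent of the logarithm in Theorem 2 grows as $c$ approaches the threshold, and preprocessing takes polynomial time of high degree. It would be useful to obtain the same accuracy in near-linear time.

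## Appendix A. Proof of Lemma 1

Let $L=\ln\frac{2m}{\beta\varepsilon}\ge1$, $a=\varepsilon/(100L)$ and $\rho=\beta/(2m)$. For each $x\in X$, independently draw an integer $Z_x\ge0$ with distribution

$$\pi_0=1-\rho,\qquad\pi_j=\rho(1-e^{-a})e^{-a(j-1)}\quad(j\ge1).$$

Let $W=D-Z$, which may have negative entries. The mechanism rejects a test $(S,\theta)$ with probability $\exp\big(-e^{a(W(S\cap Y)-\theta)}\big)$ and accepts it otherwise.

*Accuracy.* With probability at least $1-\beta/2$ we have $Z=0$. In that case, a test with $D(S\cap Y)<\theta-\tau$ accepts with probability at most $e^{-a\tau}\le\beta/(2T)$. A test with $D(S\cap Y)>\theta+\tau$ rejects with probability at most $\exp(-e^{a\tau})\le\beta/(2T)$. A union bound gives the claim.

*Privacy.* Compare $D$ with the dataset that has one more agent at $x$. Fix $Z_y$ for all $y\ne x$. Fix also a sequence of answers, which determines every test and every set $Y$. Let $P(j)$ be the probability of this sequence when $W(x)=D(x)+j$.

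Collecting the rejected tests with $x\in S\cap Y$, we can write

$$P(j)=A(j)\exp(-He^{aj})$$

for some $H\ge0$ that does not depend on $j$. At most one accepted test has $x\in S\cap Y$, because that test spends $x$. So $A(j)$ is either constant or a constant times $1-\exp(-ue^{aj})$ for some $u>0$. By concavity of $u\mapsto1-e^{-u}$,

$$A(j)\le A(j+1)\le e^aA(j).$$

Under the two datasets, the sequence has probabilities

$$P_0=\sum_{j\ge0}\pi_jP(-j),\qquad P_1=\sum_{j\ge0}\pi_jP(1-j).$$

Since $P(j+1)\le e^aP(j)$, we have $P_1\le e^aP_0$. For the other direction, the identity $\pi_j=e^a\pi_{j+1}$ for $j\ge1$ gives

$$P_0\le\pi_0P(0)+e^a\big(P_1-\pi_0P(1)\big). \tag{5}$$

If $H\le50L$, then $P(0)\le e^{H(e^a-1)}P(1)\le e^{\varepsilon}P(1)$. In this case (5) gives $P_0\le e^\varepsilon P_1$.

If $H>50L$, let $j=\lceil1/a\rceil$, so that $1\le aj\le2$. Then $P(-j)\ge e^{H/2-2}P(0)$ and $\pi_{j+1}\ge\rho ae^{-2}/2$. Therefore

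$$P_1\ge\pi_{j+1}P(-j)\ge\tfrac12\rho a\,e^{25L-4}P(0)\ge P(0)/a,$$

where the last step uses $\rho a^2\ge e^{-2L}/(100L)^2$. Now (5) gives $P_0\le(a+e^a)P_1\le e^\varepsilon P_1$.

Averaging over the other coordinates of $Z$ completes the proof. ∎
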